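\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\vol}{\operatorname{vol}}

\title{One Elementary Reduction for the Hardness of Graph Rewiring for Oversmoothing and Oversquashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Rewiring methods for Graph Neural Networks edit a limited number of edges to improve the conductance or the spectral gap of a graph. Chehreghani (2026) stated that both decision problems are NP-complete, with arguments based on expander embeddings and Minimum Bisection. We prove both problems NP-hard by one elementary reduction: take an instance of partition into three-vertex paths, add isolated vertices, and add a universal vertex. The analysis needs an edge count, one test vector and a $3\times3$ matrix. The spectral problem is in NP, and so is NP-complete. For the conductance problem the statement needs a correction: it is in NP if and only if $\mathsf{NP}=\mathsf{coNP}$. The reduction uses fixed thresholds and also rules out approximation schemes for both objectives unless $\mathsf{P}=\mathsf{NP}$.
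\end{abstract}

\section{Introduction}

A Graph Neural Network (GNN) passes messages along the edges of its input graph, so the shape of that graph limits what a deep network can do. Two such limits have received particular attention.

\textbf{Oversmoothing} is the loss of contrast between node features as layers accumulate \cite{li}. It is usually studied through the eigenvalues of the propagation matrix.

\textbf{Oversquashing} is the loss of long-range information that must cross a narrow cut \cite{alon}. Conductance measures the narrowest such cut.

Chehreghani \cite{source} attached a decision problem to each. Given a graph and a budget of edge edits, GROC asks whether the conductance can be raised to a given threshold, and GROS asks whether the second eigenvalue of the propagation matrix can be lowered to one. The main result stated in \cite{source} is that both are NP-complete.

Our proof rests on one observation. If a hub is adjacent to every other vertex and most of its neighbors are leaves, both objectives are governed by the densest component left after deleting the hub. A suitable threshold permits three-vertex paths as components and forbids anything denser. Rewiring cheaply then means covering the graph by such paths.

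\subsection{Contributions}

\begin{enumerate}
\item \textbf{One Reduction:} The same graph and budget show that GROC is NP-hard and that GROS is NP-complete, under many-one reductions (Theorems~\ref{thm:groc} and~\ref{thm:gros}). No expanders, instance scaling or Cheeger inequality are needed.

\item \textbf{A Correction:} The one part of the stated result that we do not prove is that GROC belongs to NP. We show that this claim is equivalent to $\mathsf{NP}=\mathsf{coNP}$.

\item \textbf{Inapproximability:} The reduction leaves a constant gap in both objectives. This gives hardness of approximation (Corollary~\ref{cor:approx}), a question left open in \cite{source}.
\end{enumerate}

\subsection{Related Work}

\textbf{The earlier argument.}
The proofs in \cite{source} rescale a Minimum Bisection instance, embed it using an expander and, for GROS, apply Cheeger's inequality. We use none of these steps, and they do not establish the result as written. The embedding lemma places an arbitrary graph inside a $3$-regular one as an induced subgraph, which is impossible if some degree exceeds three. Both reductions also have budget zero, and GROS with budget zero is solvable in polynomial time (see the proof of Theorem~\ref{thm:gros}). We know of no other proof for these two problems.

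\textbf{Deleting edges to bound density.}
The closest work in technique is that of Bazgan, Nichterlein and Vazquez Alferez \cite{bazgan} and Bentert et al.\ \cite{bentert}, on deleting edges until no subgraph is dense. The idea that a density bound below one forces a forest of small trees, so that a tight budget encodes an exact packing problem, appears there. Our addition is the padded hub, which turns density into conductance and spectral gap and tolerates edge insertions.

\textbf{Spectral edge modification.}
NP-hardness is known for adding edges to maximize the second eigenvalue of the unnormalized Laplacian \cite{mosk} or to minimize effective resistance \cite{kooij}, and for deleting edges to minimize the adjacency spectral radius \cite{vanmieghem}. Those objectives are monotone in the edge set. The degree-normalized objectives studied here are not, and both kinds of edit are allowed.

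\textbf{Computing conductance.}
\v{S}\'ima and Schaeffer \cite{sima} proved that deciding whether a given graph has conductance at most a given rational number is NP-complete. We use this only to settle the status of membership in NP for GROC. It plays no part in our NP-hardness proofs.

\section{Preliminaries}

\subsection{Basic Graph Notation}

Graphs are simple and undirected. A graph $G=(V,E)$ on $n$ vertices has adjacency matrix $A$, degrees $d_v$ and degree matrix $D$. For $S\subseteq V$, let $e(S)$ count the edges inside $S$, let $\partial S$ be the set of edges leaving $S$, and put
\[
\vol(S)=\sum_{v\in S}d_v=2e(S)+|\partial S|,\qquad w(S)=\vol(S)+|S|.
\]

A \emph{$3$-path} is a path with three vertices. A \emph{$3$-path partition} of a graph is a spanning subgraph, not necessarily induced, whose components are all $3$-paths. Deciding whether a graph has one is a classical NP-complete problem \cite{kh}.

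\subsection{Spectral Graph Theory and Conductance}

The conductance of a graph with at least one edge is
\[
\phi(G)=\min\left\{\frac{|\partial S|}{\vol(S)} : 0<\vol(S)\le\frac{\vol(V)}2\right\},
\]
and we set $\phi(G)=0$ if there are no edges. As in \cite{source}, the propagation matrix is $P=\tilde D^{-1/2}\tilde A\tilde D^{-1/2}$, where $\tilde A=A+I$ and $\tilde D=D+I$. Write $1=\mu_1\ge\mu_2\ge\dots\ge\mu_n$ for its eigenvalues. The vector $\tilde D^{1/2}\mathbf 1$ is an eigenvector for $\mu_1$.

We need two textbook facts. The first is Cauchy interlacing \cite{hj}: $\mu_2$ is at most the largest eigenvalue of the matrix obtained from $P$ by deleting the row and column of one vertex. The second is the normalized cut bound (see \cite{shi}): for $\emptyset\ne S\subsetneq V$,
\begin{equation}\label{eq:cut}
1-\mu_2\le|\partial S|\left(\frac1{w(S)}+\frac1{w(V\setminus S)}\right).
\end{equation}
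To check it, let $x$ equal $1/w(S)$ on $S$ and $-1/w(V\setminus S)$ elsewhere. Then $\tilde D^{1/2}x$ is orthogonal to $\tilde D^{1/2}\mathbf 1$. Its Rayleigh quotient for $I-P$ is $\sum_{uv\in E}(x_u-x_v)^2/\sum_v(d_v+1)x_v^2$, which is the right side of \eqref{eq:cut}.

\section{Graph Rewiring for Oversquashing via Conductance}

\subsection{Problem Formulation}

Given $G=(V,E)$ and an integer budget $K\ge0$, a \emph{rewiring} is a graph $G'=(V,E')$ with $|E'\triangle E|\le K$.

\begin{definition}[GROC \cite{source}]
The input is $G$, $K$ and a rational $\phi_0\in[0,1]$. The question is whether some rewiring $G'$ has $\phi(G')\ge\phi_0$.
\end{definition}

\subsection{Hub Embedding}\label{sec:hub}

Let $H$ be an instance of $3$-path partition with $3q\ge3$ vertices and $m\ge2q$ edges. This loses no generality: any other nonempty graph is a NO instance and can be replaced by the star $K_{1,5}$. Set
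\[
K=m-2q.
\]
Form $G$ from $H$ by adding $1000m+K$ isolated vertices, and then a \emph{hub} $z$ adjacent to all other vertices. This takes polynomial time and is the entire construction.

For a rewiring $G'$, call a component $C$ of $G'-z$ \emph{dense} if $e(C)\ge\frac34|C|$. Edge counts, degrees and volumes below refer to $G'$.

\begin{lemma}[Hub Embedding]\label{lem:hub}
The pair $(G,K)$ has the following properties.
\begin{enumerate}
\item If $H$ has a $3$-path partition, then in some rewiring $G'$ the hub is adjacent to all other vertices and each component of $G'-z$ is a single vertex or a $3$-path.
\item If $H$ has no $3$-path partition, then $G'-z$ has a dense component for every rewiring $G'$.
\item In any rewiring, a dense component $C$ satisfies
\[
0<\vol(C)\le w(C)\le\frac{d_z}{100},\qquad
\frac{|\partial C|}{\vol(C)}\le\frac25,\qquad
\frac{|\partial C|}{w(C)}\le\frac27.
\]
\end{enumerate}
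\end{lemma}

\begin{proof}
(1) The partition has $2q$ edges. Delete the other $K$ edges of $H$.

(2) Suppose that no component is dense. Every component $C$ then has $|C|-1\le e(C)<\frac34|C|$, so it is a tree with at most three vertices. The edges of $H$ that survive in $G'$ therefore form a forest on $V(H)$ whose trees have at most three vertices. At least $m-K=2q$ edges survive, so there are at most $3q-2q=q$ trees. They cover $3q$ vertices, so each is a $3$-path, and $H$ has a $3$-path partition.

(3) Every edge leaving $C$ ends at $z$, so
\[
|\partial C|\le|C|\le\tfrac43e(C).
\]
Hence $\vol(C)=2e(C)+|\partial C|$ is positive and at least $\frac52|\partial C|$, and $w(C)=\vol(C)+|C|$ lies between $\frac72|\partial C|$ and $\frac{14}3e(C)$. The graph $G'-z$ has at most $m+K\le2m$ edges, so $w(C)\le10m$. The hub loses at most $K$ edges, so $d_z\ge1000m$.
\end{proof}

\subsection{NP-Hardness of Conductance Maximization}

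\begin{theorem}\label{thm:groc}
GROC is NP-hard, even with $\phi_0=3/7$. The general problem belongs to NP, and so is NP-complete, if and only if $\mathsf{NP}=\mathsf{coNP}$.
\end{theorem}

\begin{proof}
\textbf{Membership in NP:} The condition $\phi(G')\ge\phi_0$ is in coNP, since a single cut can refute it. If $\mathsf{NP}=\mathsf{coNP}$, it has short certificates, and $G'$ together with such a certificate places GROC in NP.

Conversely, it is coNP-complete to decide whether $\phi(F)>a/b$, given an $n$-vertex graph $F$ and integers $0\le a<b$ \cite[Theorem~1]{sima}. The number $\phi(F)$ is a fraction with denominator at most $n^2$. So $\phi(F)>a/b$ exactly when $(F,\,0,\,a/b+1/(bn^2))$ is a YES instance of GROC. Thus GROC is coNP-hard, and its membership in NP would give $\mathsf{NP}=\mathsf{coNP}$.

\textbf{NP-hardness:} Map $H$ to $(G,K,3/7)$, with $G$ and $K$ as in Section~\ref{sec:hub}.

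\emph{Forward direction:} Suppose $H$ has a $3$-path partition, and take $G'$ from Lemma~\ref{lem:hub}(1). Given any cut, let $T$ be the side that avoids $z$. Each vertex of $T$ is adjacent to $z$, and $T$ induces a forest of trees with at most three vertices. Hence $e(T)\le\frac23|T|\le\frac23|\partial T|$, and
\[
\vol(T)=2e(T)+|\partial T|\le\tfrac73|\partial T|.
\]
The smaller of the volumes of the two sides is at most $\vol(T)$, so $\phi(G')\ge3/7$.

\emph{Reverse direction:} Suppose $H$ has no $3$-path partition. By Lemma~\ref{lem:hub}(2) and (3), every rewiring $G'$ has a set $C$ with $0<\vol(C)\le d_z\le\vol(V\setminus C)$ and $|\partial C|/\vol(C)\le2/5$. Hence $\phi(G')\le2/5<3/7$.
\end{proof}

\section{Graph Rewiring for Oversmoothing}

\subsection{Spectral Formulation}

\begin{definition}[GROS \cite{source}]
The input is $G$, $K$ and a rational $\tau\in[0,1]$. The question is whether the propagation matrix $P_{G'}$ of some rewiring $G'$ has $\mu_2(P_{G'})\le\tau$.
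\end{definition}

\subsection{NP-Completeness of Oversmoothing Minimization}

\begin{theorem}\label{thm:gros}
GROS is NP-complete, and remains so with $\tau=17/24$.
\end{theorem}

\begin{proof}
\textbf{Membership in NP:} Guess $G'$, and let $u=\tilde D^{1/2}\mathbf 1/\sqrt{w(V)}$. The eigenvalues of $P-uu^{\top}$ are $0,\mu_2,\dots,\mu_n$. Since $\tau\ge0$, we have $\mu_2\le\tau$ exactly when $\tau I-P+uu^\top$ is positive semidefinite. Multiplying on both sides by $\tilde D^{1/2}$ gives the rational matrix
\[
\tau\tilde D-\tilde A+\frac{(\tilde D\mathbf 1)(\tilde D\mathbf 1)^{\top}}{w(V)},
\]
which Gaussian elimination tests for positive semidefiniteness in polynomial time \cite{gls}.

\textbf{NP-hardness:} Map $H$ to $(G,K,17/24)$, with the same $G$ and $K$ as before.

\emph{Forward direction:} Suppose $H$ has a $3$-path partition, and take $G'$ from Lemma~\ref{lem:hub}(1). Deleting the row and column of $z$ from $P_{G'}$ leaves a block diagonal matrix, with blocks
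\[
\begin{pmatrix}1/2\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}
1/3&1/\sqrt{12}&0\\
1/\sqrt{12}&1/4&1/\sqrt{12}\\
0&1/\sqrt{12}&1/3
\end{pmatrix}.
\]
The larger block has eigenvalues $1/3$ and $(7\pm\sqrt{97})/24$. By interlacing, $\mu_2(P_{G'})\le(7+\sqrt{97})/24<17/24$.

\emph{Reverse direction:} Suppose $H$ has no $3$-path partition, and let $G'$ be any rewiring. Lemma~\ref{lem:hub}(2) and (3) give a dense component $C$ with $w(V\setminus C)\ge d_z\ge100\,w(C)$. By \eqref{eq:cut},
\[
1-\mu_2(P_{G'})\le\frac{101}{100}\cdot\frac{|\partial C|}{w(C)}\le\frac{101}{350}<\frac7{24}.
\]
Hence $\mu_2(P_{G'})>17/24$.
\end{proof}

\section{Inapproximability}

A \emph{$\rho$-approximation} takes $(G,K)$ and returns a rewiring whose objective value is at least $\rho$ times the maximum.

\begin{corollary}\label{cor:approx}
Unless $\mathsf P=\mathsf{NP}$, there is no polynomial-time $\rho$-approximation for the conductance with $\rho>14/15$, or for the spectral gap $1-\mu_2$ with $\rho\ge0.99$.
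\end{corollary}

\begin{proof}
Run the algorithm on the pair $(G,K)$ built from $H$, and let $G'$ be its output. If $H$ has a $3$-path partition, then $G'$ has conductance above $\frac{14}{15}\cdot\frac37=\frac25$ in the first case, and gap at least $0.99\cdot\frac7{24}>\frac{101}{350}$ in the second. By the estimates in the two reverse directions, $G'-z$ then has no dense component. If $H$ has no such partition, $G'-z$ has a dense component by Lemma~\ref{lem:hub}(2). Counting vertices and edges in each component therefore decides whether the partition exists.
\end{proof}

\section{Discussion}

Theorem~\ref{thm:gros} follows the definitions of $P$ and $\mu_2$ in the preliminaries of \cite{source}. That paper elsewhere drops the self-loops, and once refers to eigenvalues in absolute value. The same reduction handles either change.

\textbf{No self-loops.} Use $D^{-1/2}AD^{-1/2}$, for rewirings without isolated vertices, so that $1-\mu_2$ is the spectral gap of the normalized Laplacian. The membership test and \eqref{eq:cut} hold with $A,D,\vol$ in place of $\tilde A,\tilde D,w$. In the forward direction the blocks have eigenvalues $0$ and $\pm1/\sqrt3$, so $\mu_2<7/12$. In the reverse direction $1-\mu_2\le\frac{101}{100}\cdot\frac25<\frac5{12}$. This version is therefore NP-complete with $\tau=7/12$.

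\textbf{Absolute values.} Keep $P$, and require $\mu_n\ge-\tau$ as well as $\mu_2\le\tau$. The verifier also tests that $\tau\tilde D+\tilde A$ is positive semidefinite, and the reverse direction is unchanged. In the forward direction,
\[
x^\top(2\tilde D+3\tilde A)x=5\sum_vx_v^2+\sum_{uv\in E'}\bigl(2x_u^2+6x_ux_v+2x_v^2\bigr).
\]
A path edge $uv$ contributes at least $-x_u^2-x_v^2$, and a hub edge $zv$ at least $-\frac52x_v^2$. Each $v\ne z$ lies on one hub edge and at most two path edges, so the form is nonnegative. Thus $\mu_n\ge-2/3>-17/24$, as required.

The rewiring in Lemma~\ref{lem:hub}(1) only deletes edges, so all the hardness results also hold when insertions are forbidden. The reduction does not address the variants in which only insertions are allowed or degrees are bounded.

\section{Conclusion}

Adding isolated vertices and one hub turns $3$-path partition into both rewiring problems at once. This shows that GROS is NP-complete, that GROC is NP-hard, and that neither objective has an approximation scheme unless $\mathsf P=\mathsf{NP}$. GROC is also coNP-hard and lies in $\Sigma_2^p$. We do not know whether it is complete for that class.

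\end{document}
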